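# Overshooting the Action Gap: A Sharp Threshold for Advantage Learning with Q-Value Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advantage learning multiplies action gaps by $1/(1-\alpha)$, and with a table it finds an optimal policy for every $\alpha\in[0,1)$. We determine how large $\alpha$ can be under Q-value interpolation with exact, synchronous backups, a setting where the Bellman operator always converges. Let $\gamma$ be the discount and $\theta$ the largest expected interpolation weight that one transition moves off its starting node. If $\alpha+\gamma\theta<1$, every operator with parameter $\alpha$ in the family of Bellemare et al. (2016) has bounded iterates and obeys an explicit error bound. Otherwise advantage learning can diverge.

The same threshold governs the policy on a deterministic chain with a smooth, nondegenerate, valley-shaped reward. If $\gamma\theta/(1-\alpha)$ stays above one by a fixed margin, then on all fine grids whose nodes are not too close to the valley floor, advantage learning started at zero climbs the nearest slope forever. It can lose 99% of the value range. If the ratio stays below one by a fixed margin and the higher end is worth reaching from everywhere, then on fine grids the whole family finds the optimal policy from any initialization.

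---

When decisions are made frequently, a single action matters little, and the Q-values at a state are nearly equal (Baird 1999; Tallec, Blier, and Ollivier 2019). A small approximation error may then change the greedy action. Bellemare et al. (2016) proposed to widen these differences by subtracting a fraction $\alpha$ of the current gap at each backup. They proved that a broad family of such operators preserves optimality when Q-values are stored exactly, and reported gains with multilinear interpolation and with neural networks.

Later work enlarged the family (Lu, Squillante, and Wu 2019) and connected it to regularized dynamic programming (Kozuno, Uchibe, and Doya 2017; 2019; Vieillard, Pietquin, and Geist 2020). The guarantees under approximation in this line of work bound the loss by the errors made at each iteration. They take those errors as given. An approximator, however, makes errors that depend on the function it is asked to fit, and increasing the gap changes that function.

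In this paper we work out this feedback for Q-value interpolation, the scheme Bellemare et al. used on the bicycle domain. Interpolation is an averager, so Bellman iteration converges under it (Gordon 1995; Ernst, Geurts, and Wehenkel 2005). The classical divergence examples (Baird 1995; Tsitsiklis and Van Roy 1996) use approximators outside this class. We show that advantage learning can diverge within it, and that the exact threshold is

$$\alpha=1-\gamma\theta=\gamma(1-\theta)+(1-\gamma).$$

Here $\gamma(1-\theta)$ is the coefficient that the consistent Bellman operator of Bellemare et al. uses for a transition of self-weight $1-\theta$. A constant coefficient can therefore safely exceed the consistent one only by less than $1-\gamma$.

Our main result is that, beyond the threshold, failure is the rule on a natural class of problems. An agent moves left or right along a chain whose reward has one valley. On generic fine grids, advantage learning builds a wall at the valley floor and the agent never crosses it, however good the other side may be. Capping the penalty at a large enough constant, or using a step size, leaves the wall in place. A converse below the threshold shows that the constant is exact.

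The closest earlier observations are those of Kozuno, Uchibe, and Doya (2017) and Zhang, Gan, and Tan (2022). They found on tabular chains that devaluing the optimal action early on *delays* learning. With a table the delay must end, whereas with interpolation we show that it can be permanent. We know of no earlier divergence example or stability threshold for advantage learning with an averager. Along the way we also give a counterexample to the claim of Bellemare et al. that their consistent Q-value interpolation operator preserves optimality.

## Background

Let $(\mathcal X,\mathcal A,P,R,\gamma)$ be a Markov decision process with finitely many actions, bounded rewards, discount $\gamma\in(0,1)$ and optimal value function $V^*$. An *interpolation scheme* is a finite set of nodes $\mathcal Z\subseteq\mathcal X$ together with a distribution $A(\cdot\mid x)$ on $\mathcal Z$ for each state $x$, where $A(z\mid z)=1$. We store Q-values at nodes and extend them by

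$$Q(x,a):=\sum_{z}A(z\mid x)\,Q(z,a).$$

We write $V(x):=\max_aQ(x,a)$, and call $g(z,a):=V(z)-Q(z,a)$ the gap. The interpolated Bellman and advantage learning operators are

$$\mathcal TQ(z,a):=R(z,a)+\gamma\,\mathbf E\max_bQ(x',b),\qquad \mathcal T_{\rm AL}Q:=\mathcal TQ-\alpha g,$$

where $x'\sim P(\cdot\mid z,a)$. Every iteration updates all nodes and actions.

**Definition 1.** A sequence $(Q_k)$ with gaps $(g_k)$ has *penalty at most $\alpha$* if, for all $k$,
$$\mathcal TQ_k-\alpha g_k\le Q_{k+1}\le\mathcal TQ_k.$$
It has *penalty at least $\alpha$ up to level $c$* if, for all $k$,
$$Q_{k+1}\le\mathcal TQ_k-\alpha\min\{g_k,c\},\quad\text{with equality wherever }g_k=0.$$

Advantage learning has both properties, for every $c>0$. The first property describes the family of Bellemare et al. (2016). Their Theorem 1 says that when $\mathcal Z=\mathcal X$ and $\alpha<1$, the iterates of any such operator satisfy $V_k\to V^*$, and suboptimal actions eventually cease to be greedy. For tabular advantage learning the limiting gaps are the usual ones times $1/(1-\alpha)$ (Kozuno, Uchibe, and Doya 2017, Theorem 1).

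As in Markov chain approximation (Kushner and Dupuis 2001), the scheme induces a *node MDP* on $\mathcal Z$, with rewards $R$ and transitions $P^\circ(z'\mid z,a):=\mathbf E\,A(z'\mid x')$. We denote its Bellman operator by $\mathcal T^\circ$, its optimal values by $Q^\circ$ and $V^\circ$, and its largest gap by $\Delta:=\max_{z,a}[V^\circ(z)-Q^\circ(z,a)]$. Finally, set

$$\theta:=\max_{z,a}\big[1-P^\circ(z\mid z,a)\big],\qquad \kappa:=\frac{\gamma\theta}{1-\alpha}.$$

We call $\theta$ the *mobility*. It is small when a time step covers a small part of a grid cell. Note that $\kappa<1$ exactly when $\alpha+\gamma\theta<1$.

## The Interpolation Toll

The operator $\mathcal T$ interpolates and then maximizes, while $\mathcal T^\circ$ does the reverse. Hence $\mathcal TQ\le\mathcal T^\circ Q$. We think of the difference as a toll for entering a cell whose nodes disagree about the greedy action. The toll grows with the gaps, and it can in turn increase them.

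A small example shows how. Fix $\theta\in(0,1)$, $\Delta>0$ and an integer $n\ge1/(1-\theta)$. Take nodes $z_1,\dots,z_n$ and actions $1,\dots,n$. At $z_i$, action $i$ earns $0$ and every other action earns $-\Delta$. Add absorbing zero-reward states $y_1,\dots,y_n$, where $y_i$ has weight $1-\theta$ on $z_i$ and weight $\theta/(n-1)$ on each other node. For $n=2$ this is linear interpolation on a segment.

Suppose that $Q(z_i,i)=V$ for all $i$ and that all other entries equal $V-g$, with $g\ge0$. Since $1-\theta\ge\theta/(n-1)$,

$$\max_bQ(y_i,b)=V-\theta g.\tag{1}$$

We consider two choices of dynamics. In both, $V^*$ and $V^\circ$ are zero, and we run advantage learning from $Q_0=0$.

**Example A.** Every action at $z_i$ leads to $y_i$. By (1), $V_{k+1}=\gamma(V_k-\theta g_k)$ and $g_{k+1}=\Delta+\alpha g_k$. Thus $V_k\to-\kappa\Delta/(1-\gamma)$.

**Example B.** Action $i$ stays at $z_i$, and the other actions lead to $y_i$. Now only nongreedy actions pay the toll. Node values stay at zero, and
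$$g_{k+1}=\Delta+(\alpha+\gamma\theta)g_k.$$
If $\kappa\ge1$ the gaps diverge and $V_k(y_i)\to-\infty$.

### The Stability Threshold

These two examples are worst cases. Proofs of this and later results are in the appendix.

**Theorem 1.** *Let $\alpha\in[0,1)$. For any MDP and interpolation scheme with $\kappa<1$, every sequence with penalty at most $\alpha$ is bounded, and at every node*

$$V^\circ-\frac{\kappa\,\Delta}{1-\max\{\gamma,\ \alpha+\gamma\theta\}}\ \le\ \liminf_kV_k\ \le\ \limsup_kV_k\ \le\ V^\circ.\tag{2}$$

*For all $\gamma,\theta\in(0,1)$, advantage learning attains the lower bound in Example A if $\alpha\le\gamma(1-\theta)$, and diverges in Example B if $\kappa\ge1$.*

For $\alpha\le\gamma(1-\theta)$, then, multiplying the gaps by $1/(1-\alpha)$ multiplies the worst-case value error by exactly the same factor. If nothing is known about the scheme, there is very little room: every $\alpha<1-\gamma$ gives bounded iterates, and every $\alpha>1-\gamma$ diverges on some instance.

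### Consistent Q-Value Interpolation

Bellemare et al. define $\mathcal T_{\rm CQVI}Q:=\min\{\mathcal TQ,\mathcal T'Q\}$, where

$$\mathcal T'Q(z,a):=R(z,a)+\gamma\,\mathbf E\max_b\Big[Q(x',b)-A(z\mid x')\big(Q(z,b)-Q(z,a)\big)\Big].$$

Their Corollary 1 asserts that this operator preserves optimality, from which they conclude that its limiting node values equal those of $\mathcal T$.

**Remark 1.** This assertion is false. Take Example A with $n=2$ and $\theta<1/2$. Then $\mathcal T'Q(z_i,a)=R(z_i,a)+\gamma[(1-\theta)Q(z_i,a)+\theta V]$. The minimum selects $\mathcal T$ for the greedy action and $\mathcal T'$ for the other. Hence $V_{k+1}=\gamma(V_k-\theta g_k)$ and $g_{k+1}=\Delta+\gamma(1-2\theta)g_k$, and

$$\lim_kV_k=-\frac{\gamma\theta\Delta}{(1-\gamma)\big(1-\gamma(1-2\theta)\big)}.$$

This is strictly below the limit $-\gamma\theta\Delta/(1-\gamma)$ of $\mathcal T$, and below $V^*=V^\circ=0$.

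Their tabular theorem is unaffected. Its proof uses the fact that a tabular backup depends on $Q$ only through $V$, and Q-value interpolation removes that property.

## From Planning to Hill Climbing

In Example B the greedy actions remain correct, so one might hope that the instability is harmless. We now show that it changes the policy.

**Definition 2.** A *valley* is a $C^3$ function $r:[0,1]\to[0,1]$ with a point $x_0\in(0,1)$ such that $r$ is strictly decreasing on $[0,x_0]$, strictly increasing on $[x_0,1]$, and $r''(x_0)>0$.

Given a valley, a discount rate $\rho>0$ and positive integers $N$ and $m$, put $h:=1/N$ and $\delta:=h/m$. The *valley chain* has states $\{0,\delta,2\delta,\dots,1\}$ and actions $\pm1$, with

$$x'=x+a\delta\ \text{ clipped to }[0,1],\qquad\gamma=e^{-\rho\delta},\qquad R(x,a)=(1-\gamma)\,r(x).$$

All policy values lie in $[0,1]$. We interpolate linearly between the nodes $z_i:=ih$, $0\le i\le N$. Crossing a cell takes $m$ steps, and $\theta=1/m$. The *uphill* action at $z_i$ is $\operatorname{sign}(z_i-x_0)$.

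We call the problem *far-sighted* if $e^{-\rho}r(1)>r(0)$. In that case the unique optimal policy moves right everywhere (Lemma 3). An agent on the left slope should walk down through the valley and up the other side.

### Above the Threshold

**Theorem 2.** *Fix a valley $r$, $\rho>0$ and $\varepsilon>0$. There is an $N_0$ such that the following holds for all $N\ge N_0$, $m\ge2$ and $\alpha\in[0,1]$ satisfying*

1. *$\kappa\ge1+\varepsilon$, where $\kappa:=\infty$ if $\alpha=1$, and*
2. *$|z_i-x_0|\ge h^{3/2}$ for all $i$.*

*Let $Q_0=0$, and let $(Q_k)$ have penalty at least $\alpha$ up to level $c:=1+1/\varepsilon$. Then for every $k\ge2$, the uphill action is the unique greedy action at every node. Consequently, any policy $\pi_k$ greedy for $Q_k$ satisfies*

$$V^*(x)-V^{\pi_k}(x)\ \ge\ e^{-\rho}r(1)-r(0)\qquad\text{for all states }x\le x_0-h.$$

Condition 2 is mild. For $x_0=1/2$ it holds for all odd $N\ge5$. For irrational $x_0$ it holds for a set of $N$ of density one, by equidistribution.

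The proof compares two speeds. Early iterates look only a few steps ahead, so they prefer the uphill action. The two nodes around $x_0$ therefore disagree, and their gaps feed each other as in Example B. These gaps start out polynomially small in $h$ and grow geometrically. They reach the level $c$ while the planning horizon still covers a vanishing fraction of the chain. From then on, the toll for crossing exceeds anything that can be gained on the other side.

Baird's purpose was to keep gaps of order one as $\delta\to0$, which calls for $1-\alpha=C\delta$ with $C$ constant. This choice gives $\kappa=\gamma/(Ch)$, so refining the grid always brings it above the threshold.

**Remark 2.** Theorem 2 remains true, with the same $N_0$, if each update moves only a fixed fraction $\eta\in(0,1]$ of the way to its target. Bellemare et al. used this form of iteration on the bicycle domain.

The failure also survives small perturbations.

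**Corollary 1.** *For each instance satisfying the hypotheses of Theorem 2 there is a $\zeta>0$ with the following property. If $\|Q_0\|_\infty\le\zeta$ and $\|Q_{k+1}-\mathcal T_{\rm AL}Q_k\|_\infty\le\zeta$ for all $k$, then for all large $k$ the uphill action is the unique greedy action at every node.*

Replacing both maxima in $\mathcal T_{\rm AL}$ by log-sum-exp or log-mean-exp at temperature $\tau$ changes a backup by at most $2\tau\log2$. The corollary thus covers the interpolated forms of dynamic policy programming (Azar, Gómez, and Kappen 2012), conservative value iteration (Kozuno, Uchibe, and Doya 2019) and unclipped Munchausen value iteration (Vieillard, Pietquin, and Geist 2020). It does so only at temperatures below an instance-dependent bound.

### Below the Threshold

Theorem 1 alone does not give a converse, since the error in (2) need not vanish when $\kappa$ is a constant below one. A separate argument shows that no wall can survive in this range.

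**Theorem 3.** *Fix a valley $r$, $\rho>0$ with $e^{-\rho}r(1)>r(0)$, and $\varepsilon\in(0,1)$. There is an $N_0$ such that the following holds for all $N\ge N_0$, $m\ge2$ and $\alpha\in[0,1)$ with $\kappa\le1-\varepsilon$. From any $Q_0$, every sequence with penalty at most $\alpha$ satisfies $V_k\to V^\circ$ at the nodes, and its greedy policy is optimal at every state of the chain for all large $k$.*

The condition $\kappa<1$ reads $1/(1-\alpha)<m/\gamma$. On these chains, therefore, advantage learning may multiply the gap by almost *the number of time steps per cell*, and by no larger fixed multiple of that number. One consequence is that a coarser representation can be much better than a finer one.

**Corollary 2.** *Let $\alpha=0.9$, $\rho=0.005$ and*
$$r(x)=0.005\,(2x-1)^2+0.995\max\{0,2x-1\}^4.$$
*Consider the chain with $1/\delta=22n$, where $n$ is odd and sufficiently large, and start advantage learning from zero. If it stores every state, or every eleventh state, its greedy policy is eventually optimal. If it stores every second state, its greedy policy loses at least $0.99$ at every state $x\le1/2-2\delta$ and every iteration $k\ge2$.*

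### Persistent Operators

Theorem 2 does not extend to every member of the family. An operator escapes it if it never values an action below the backup for repeating that action.

**Proposition 1.** *Suppose that for all $k,z,a$,*
$$R(z,a)+\gamma\,\mathbf E\,Q_k(x',a)\le Q_{k+1}(z,a)\le\mathcal TQ_k(z,a).\tag{3}$$
*Then $(Q_k)$ is bounded under every interpolation scheme. On a far-sighted valley chain its greedy policy is eventually optimal.*

The operator $\mathcal T_{\rm CQVI}$ satisfies (3), as one sees by taking $b=a$ in both maxima. So does the persistent advantage learning operator of Bellemare et al., which is the maximum of $\mathcal T_{\rm AL}Q$ and the left side of (3). Persistent and ordinary advantage learning have the same tabular guarantee, but in the instance of Corollary 2 their policies differ in value by at least $0.99$.

## Open Questions

**General control problems.** Theorem 1 holds in any dimension, while Theorem 3 uses the order of the chain. Is $\kappa\le1-\varepsilon$ enough for the values to approach $V^*$ under grid refinement in general Lipschitz control problems?

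**Persistence with switching.** Proposition 1 relies on the optimal action being constant. We do not know whether persistent advantage learning, with Baird's scaling, can build walls in smooth problems whose optimal trajectories must change action.

**Temperature and learned features.** Corollary 1 concerns small temperatures. It would be useful to know the smallest temperature that removes the wall, and whether neural networks produce a similar toll. Our results do not address either question.

## Concluding Remarks

With a table, the values of nongreedy actions do not enter the Bellman backup, which leaves much freedom to lower them. With Q-value interpolation they enter wherever neighbouring nodes disagree. We showed that this restricts advantage learning to $\alpha+\gamma\theta<1$. The restriction is exact for boundedness over all schemes of a given mobility, and asymptotically exact for finding the optimal policy on far-sighted valley chains. The coefficient $\alpha$ should therefore be chosen together with the approximator, as it is in the consistent Bellman operator.

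## Appendix

We first treat general interpolation schemes, then the valley chain above the threshold, and finally the valley chain below it.

## Theoretical Results: General Schemes

**Proof of Theorem 1.** Let $C:=\|Q_0-Q^\circ\|_\infty$. We have $Q_{k+1}\le\mathcal TQ_k\le\mathcal T^\circ Q_k$, and $\mathcal T^\circ$ is monotone. By induction,

$$Q_k\le Q^\circ+\gamma^kC.\tag{4}$$

This gives the upper bound in (2). Define

$$u_k(z,a):=V^\circ(z)+\gamma^kC-Q_k(z,a)\ge0,\qquad \underline u_k(z):=\min_au_k(z,a),\qquad M_k:=\max_{z,a}u_k(z,a).$$

Then $g_k(z,a)=u_k(z,a)-\underline u_k(z)$. Let $b$ be greedy at $z$. Using this $b$ in the maximum that defines $\mathcal T$,

$$\begin{aligned}\mathcal TQ_k(z,a)&\ge Q^\circ(z,a)+\gamma^{k+1}C-\gamma\sum_{z'}P^\circ(z'\mid z,a)\,u_k(z',b)\\&\ge Q^\circ(z,a)+\gamma^{k+1}C-\gamma(1-\theta)\,\underline u_k(z)-\gamma\theta M_k.\end{aligned}$$

The second line holds because $u_k(z,b)=\underline u_k(z)\le M_k$ and $P^\circ(z\mid z,a)\ge1-\theta$. Put $s:=\max\{0,\gamma(1-\theta)-\alpha\}$. Subtracting the penalty gives

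$$u_{k+1}(z,a)\le V^\circ(z)-Q^\circ(z,a)+\alpha u_k(z,a)+s\,\underline u_k(z)+\gamma\theta M_k.\tag{5}$$

Let $\lambda:=\alpha+s+\gamma\theta=\max\{\gamma,\alpha+\gamma\theta\}<1$. By (5), $M_{k+1}\le\Delta+\lambda M_k$, so the sequence is bounded.

Let $\pi^\circ$ be optimal in the node MDP. Set $M:=\limsup_kM_k$ and $e:=\limsup_k\max_zu_k(z,\pi^\circ(z))$. We apply (5) first to $a=\pi^\circ(z)$ and then to all $a$, using $\underline u_k(z)\le u_k(z,\pi^\circ(z))$ both times. This yields

$$(1-\alpha-s)\,e\le\gamma\theta M,\qquad(1-\alpha-\gamma\theta)\,M\le\Delta+se.$$

Since $(1-\alpha-s)(1-\alpha-\gamma\theta)-\gamma\theta s=(1-\alpha)(1-\lambda)$, eliminating $M$ gives $e\le\kappa\Delta/(1-\lambda)$. As $\liminf_kV_k\ge V^\circ-e$, this proves (2). The remaining claims were computed in Examples A and B. ∎

## Theoretical Results: Above the Threshold

We identify the node $z_i$ with $i$ and write $r_i:=r(z_i)$. Indices are clipped to $\{0,\dots,N\}$, and arguments of $r$ to $[0,1]$. On the chain,

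$$\mathcal TQ(i,a)=(1-\gamma)r_i+\gamma\max_b\big[(1-\theta)Q(i,b)+\theta Q(i+a,b)\big].\tag{6}$$

Throughout this section we assume the hypotheses of Theorem 2. Let $z_j<x_0<z_{j+1}$, and call $j$ and $j+1$ the *wall nodes*. Let $\sigma_i$ be the uphill action, equal to $-1$ for $i\le j$ and $+1$ for $i>j$.

We take $N$ large enough that $1\le j\le N-2$ and $\rho h\le1$. Then

$$\theta\le\tfrac12,\qquad\gamma\ge\tfrac12,\qquad1/\gamma\ge1+\rho h\theta.\tag{7}$$

All requirements on $N$ below depend only on $r$, $\rho$ and $\varepsilon$.

**Lemma 1.** *Suppose that $d(i):=Q(i,\sigma_i)-Q(i,-\sigma_i)\ge0$ for all $i$. Then*
$$\mathcal TQ(i,a)=(1-\gamma)r_i+\gamma\big[(1-\theta)V(i)+\theta V(i+a)\big]-\gamma\,\mathrm{toll}(i,a).$$
*The toll is zero except at $(j,+1)$ and $(j+1,-1)$, where it is at least $\theta\min\{d(j),d(j+1)\}$.*

*Proof.* If $\sigma_i=\sigma_{i+a}$, this common action maximizes both terms in (6). Otherwise $(i,a)$ is one of the two listed pairs. The two choices of $b$ then fall short of $(1-\theta)V(i)+\theta V(i+a)$ by $\theta d(i+a)$ and by $(1-\theta)d(i)$. Since $1-\theta\ge\theta$, the claim follows. ∎

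Let $v_k$ be the $k$-step value of the uphill policy in the node MDP. That is, $v_0=0$ and

$$v_{k+1}(i)=(1-\gamma)r_i+\gamma\big[(1-\theta)v_k(i)+\theta v_k(i+\sigma_i)\big].\tag{8}$$

Define

$$f_k(i):=v_k(i+\sigma_i)-v_k(i-\sigma_i),$$

and set $\mu:=r''(x_0)/2$, $\ell:=\lceil1/\theta\rceil$, $L:=\lceil h^{-1/5}\rceil$ and $K:=(L+2)\ell$.

**Lemma 2.** *For $N$ sufficiently large:*

1. *$f_k(i)>-1$ for all $k$ and $i$;*
2. *$f_k(i)\ge f_1(i)>0$ for all $k\ge1$ if $i$ is not a wall node;*
3. *$f_k(i)\ge(1-\gamma^k)\,\mu h^{5/2}$ for all $k\le K$ if $i$ is a wall node.*

*Proof.* Let $B_t$ be binomial with parameters $(t,\theta)$. The uphill policy never changes side, so

$$v_k(i)=(1-\gamma)\sum_{t<k}\gamma^t\,\mathbf E\,r(z_i+\sigma_ihB_t).\tag{9}$$

Hence $0\le v_k<1$, which gives the first claim.

If $i$ is not a wall node, then $i+\sigma_i$ and $i-\sigma_i$ are distinct nodes on the same slope, and the former is higher. When we subtract their expansions (9), every term is nonnegative and the term $t=0$ is positive. This gives the second claim.

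If $i$ is a wall node, its two neighbours move in opposite directions. With $\phi(y):=r(z_i+\sigma_iy)-r(z_i-\sigma_iy)$, equation (9) gives

$$f_k(i)=(1-\gamma)\sum_{t<k}\gamma^t\,\mathbf E\,\phi\big(h(1+B_t)\big).$$

Let $y_0:=\min\{x_0,1-x_0\}/2$ and assume $h\le y_0$. There is a constant $C$, depending only on $r$, such that

$$\phi(y)\ge2|r'(z_i)|\,y-Cy^3\qquad\text{for all }y\ge0.$$

For $y\le y_0$ no clipping occurs, and this is Taylor's theorem, since the even terms cancel. For $y>y_0$ it follows from $\phi\ge-1$ once $C\ge y_0^{-3}+2\|r'\|_\infty y_0^{-2}$.

For small $h$, Condition 2 gives $|r'(z_i)|\ge\mu|z_i-x_0|\ge\mu h^{3/2}$. The factorial moments of the binomial give

$$\mathbf E(1+B_t)^3\le1+7t\theta+6(t\theta)^2+(t\theta)^3\le3(1+t\theta)^3.$$

Therefore

$$\mathbf E\,\phi\big(h(1+B_t)\big)\ge h^{5/2}(1+t\theta)\Big[2\mu-3C\sqrt h\,(1+t\theta)^2\Big].$$

For $t\le K$ we have $t\theta\le2L+4$, so $\sqrt h\,(1+t\theta)^2=O(h^{1/10})$ uniformly in $\theta$. The bracket is thus at least $\mu$ for large $N$. Summing over $t<k$ proves the third claim. ∎

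**Proof of Theorem 2.** Write

$$d_k(i):=Q_k(i,\sigma_i)-Q_k(i,-\sigma_i),\qquad G_k:=\min\{d_k(j),d_k(j+1),c\},\qquad F_k:=\min\{f_k(j),f_k(j+1)\}.$$

Let $H_k$ be the statement that $Q_k(i,\sigma_i)=v_k(i)$ and $d_k(i)\ge0$ for all $i$. Clearly $H_0$ holds.

Assume $H_k$. The uphill actions are greedy, so they receive no penalty. Lemma 1 then gives $Q_{k+1}(i,\sigma_i)=v_{k+1}(i)$ and

$$d_{k+1}(i)\ge\alpha\min\{d_k(i),c\}+\gamma\theta f_k(i)+\gamma\,\mathrm{toll}_k(i,-\sigma_i).\tag{10}$$

Away from the wall the right side is nonnegative, and it is positive for $k\ge1$ by Lemma 2. At the wall nodes it is at least $(\alpha+\gamma\theta)G_k+\gamma\theta F_k$. Condition 1 says that $1-\alpha\le\gamma\theta/(1+\varepsilon)$, or equivalently $\alpha+\gamma\theta\ge1+\gamma\theta/c$. Hence

$$G_{k+1}\ge\min\Big\{c,\ \big(1+\gamma\theta/c\big)G_k+\gamma\theta F_k\Big\}.\tag{11}$$

*The wall forms.* For $k\le K$ we have $F_k\ge0$. By induction, $H_k$ holds and $G_k$ is nondecreasing up to time $K$. Since $F_1>0$, we have $G_k>0$ for $2\le k\le K$.

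By (7), $\gamma^{-\ell}\ge1+\rho h$, so $1-\gamma^\ell\ge\rho h/2$. Lemma 2 gives $\gamma\theta F_k\ge\theta\rho\mu h^{7/2}/4$ for $\ell\le k<2\ell$. Adding these $\ell$ increments,

$$G_{2\ell}\ge\min\{c,\ \rho\mu h^{7/2}/4\}.$$

Bernoulli's inequality gives $(1+\gamma\theta/c)^\ell\ge1+1/(2c)$. After the remaining $L\ell$ steps,

$$G_K\ge\min\Big\{c,\ \Big(1+\frac1{2c}\Big)^L\,\frac{\rho\mu h^{7/2}}4\Big\}.$$

Since $L\ge h^{-1/5}$, the second term tends to infinity with $N$. Thus $G_K=c$ for large $N$.

*The wall persists.* Suppose that $H_k$ holds and $G_k=c$. The second term in (11) is then $c+\gamma\theta(1+F_k)>c$. So $G_{k+1}=c$ and $H_{k+1}$ holds. We conclude that $d_k(i)>0$ for all $i$ and all $k\ge2$.

*The loss.* Every state $x\le z_j$ is interpolated from nodes that strictly prefer $-1$. From such a state, $\pi_k$ moves left and remains in $[0,z_j]$, where $r\le r(0)$. Hence $V^{\pi_k}(x)\le r(0)$. Moving right reaches the state $1$ within $1/\delta$ steps, so $V^*(x)\ge\gamma^{1/\delta}r(1)=e^{-\rho}r(1)$. Finally, $x_0-h<z_j$. ∎

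**Proof of Remark 2.** Now $Q_{k+1}=(1-\eta)Q_k+\eta U_k$, where the target $U_k$ satisfies the penalty condition in place of $Q_{k+1}$. Put $\gamma':=1-\eta(1-\gamma)$ and $\theta':=\eta\gamma\theta/\gamma'$.

Under $H_k$, the uphill values follow (8) with $(\gamma',\theta')$. The right side of (10) is multiplied by $\eta$ and increased by $(1-\eta)d_k(i)$. Positivity away from the wall is therefore unchanged, and (11) holds with $\gamma'\theta'=\eta\gamma\theta$ in place of $\gamma\theta$.

The pair $(\gamma',\theta')$ also satisfies (7), because $\gamma'\ge\gamma$, $\theta'\le\theta$ and $(1-\gamma')/(\gamma'\theta')=(1-\gamma)/(\gamma\theta)$. Lemma 2 and the analysis of (11) used no other property of these parameters. The loss bound depends only on the greedy policy. ∎

**Proof of Corollary 1.** First consider exact advantage learning from zero. It has no cap, so the smaller wall gap $D_k$ satisfies

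$$D_{k+1}-c\ge(1+\gamma\theta/c)(D_k-c)+\gamma\theta(1+F_k).$$

As $D_K\ge c$ and $F_k>-1$, it follows that $D_k\to\infty$. Fix $K'\ge2$ with $D_{K'}>3c$.

Let $\omega>0$. The map $\mathcal T_{\rm AL}$ is Lipschitz. For sufficiently small $\zeta\le(1-\gamma)\omega$, the perturbed iterate at $k=K'$ therefore has three properties: $|Q_k(i,\sigma_i)-v_k(i)|\le\omega$ for all $i$, all $d_k(i)$ are positive, and both wall gaps are at least $2c$.

Suppose these properties hold at time $k$. By Lemmas 1 and 2, at time $k+1$:

- the uphill values are within $\gamma\omega+\zeta\le\omega$ of $v_{k+1}$;
- the gaps away from the wall are at least $\gamma\theta(f_1(i)-2\omega)-2\zeta$;
- the wall gaps are at least $2c+\gamma\theta(1-2\omega)-2\zeta$.

If $\omega$ was chosen small enough, all three properties propagate to every $k\ge K'$. ∎

## Theoretical Results: Below the Threshold

Let $w$ be the value of always moving right in the node MDP.

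**Lemma 3.** *In a far-sighted problem, $+1$ is the unique optimal action at every state of the chain and of the node MDP. Moreover, $V^\circ=w\ge e^{-\rho}r(1)$.*

*Proof.* We have $w(N)=r_N$ and $w(i)=(1-\beta)r_i+\beta w(i+1)$ for $i<N$, where

$$\frac1\beta=1+\frac{1-\gamma}{\gamma\theta}=1+m(e^{\rho\delta}-1)\le e^{\rho h}.$$

Hence $w(i)\ge\beta^Nr_N\ge e^{-\rho}r(1)>r_0$.

Next, $w(i+1)>r_i$ for all $i<N$. If $z_i\le x_0$ this follows from $r_i\le r_0$. Otherwise $w(i+1)$ is an average of rewards larger than $r_i$. Thus $w$ is strictly increasing, and $+1$ is the unique greedy action with respect to $w$ at every node. So $w$ solves the optimality equation. The chain itself is the node MDP of the scheme with $m=1$ and $h=\delta$, to which the same argument applies. ∎

**Proof of Theorem 3.** The iterates are bounded by Theorem 1. Take $N$ large enough that

$$\gamma\ge\tfrac12\qquad\text{and}\qquad\Big(1-\frac{8\rho h}\varepsilon\Big)e^{-\rho}r(1)>r(0).\tag{12}$$

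Then $1-\gamma\le\rho h\theta\le2\rho h\gamma\theta$, and $\gamma\theta\le(1-\varepsilon)(1-\alpha)$ by assumption. Therefore

$$s:=\gamma(1-\theta)-\alpha=(1-\alpha)-\gamma\theta-(1-\gamma)\ge(\varepsilon-2\rho h)(1-\alpha)\ge\tfrac\varepsilon2(1-\alpha).\tag{13}$$

Call node $i$ *settled* if $Q_k(i,+1)\to w(i)$ and $+1$ is its unique greedy action for all large $k$. We show by downward induction that every node is settled.

At node $N$, since $\alpha\le\gamma$,

$$Q_{k+1}(N,+1)\ge(1-\gamma)r_N+(\gamma-\alpha)V_k(N)+\alpha Q_k(N,+1)\ge(1-\gamma)r_N+\gamma Q_k(N,+1).$$

Together with (4), this gives $Q_k(N,+1)\to r_N=w(N)$. By (4) and Lemma 3, $\limsup_kQ_k(N,-1)<w(N)$. So $N$ is settled.

Now suppose that $i+1$ is settled. Write $X_k:=Q_k(i,+1)$ and $Y_k:=Q_k(i+1,-1)$. We consider only $k$ large enough that $+1$ is greedy at $i+1$. Underlines and overlines denote lower and upper limits.

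*Step 1: the value of crossing eventually exceeds every reward on the left.* In (6), choose $b$ greedy at the node being updated. Since $Q_k(i+1,b)\ge Y_k$ for both $b$, we get

$$\begin{aligned}X_{k+1}&\ge(1-\gamma)r_i+sV_k(i)+\alpha X_k+\gamma\theta Y_k,\\Y_{k+1}&\ge(1-\gamma)r_{i+1}+sV_k(i+1)+\alpha Y_k+\gamma\theta X_k.\end{aligned}$$

The four coefficients in each line are nonnegative and sum to one. Using $V_k(i)\ge X_k$ and $V_k(i+1)\to w(i+1)$, we take lower limits and obtain

$$\begin{aligned}0&\ge(1-\gamma)(r_i-\underline X)+\gamma\theta(\underline Y-\underline X),\\(1-\alpha)(\underline Y-\underline X)&\ge(1-\gamma)(r_{i+1}-\underline X)+s\big(w(i+1)-\underline X\big).\end{aligned}$$

Substituting the second inequality into the first gives

$$\underline X\ge\frac{(1-\gamma)r_i+\kappa(1-\gamma)r_{i+1}+\kappa s\,w(i+1)}{(1-\gamma)+\kappa(1-\gamma)+\kappa s}.\tag{14}$$

By (13), $\kappa s\ge\varepsilon\gamma\theta/2$, while $(1+\kappa)(1-\gamma)\le4\rho h\gamma\theta$. So $w(i+1)$ has weight at least $1-8\rho h/\varepsilon$ in the average (14). Since rewards are nonnegative, Lemma 3 and (12) give $\underline X>r_0$.

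If $r_i>r_0$, then $z_i>x_0$. In that case both $r_{i+1}$ and $w(i+1)$ exceed $r_i$, and (14) gives $\underline X>r_i$. In all cases,

$$\underline X>r^*:=\max\{r_0,r_i\}=\max_{l\le i}r_l.$$

*Step 2: the other values on the left lag behind.* Let $S_k$ be the maximum of $Q_k(l,a)$ over all pairs $(l,a)\ne(i,+1)$ with $l\le i$. The backups of these pairs involve only the nodes $0,\dots,i$. Hence

$$\overline S\le(1-\gamma)r^*+\gamma\max\{\overline S,\overline X\}.$$

If $\overline S\ge\overline X$, this would give $\overline S\le r^*<\underline X$, a contradiction. So $\overline S<\overline X$.

In particular $\limsup_kV_k(i)=\overline X$. The bound $Q_{k+1}\le\mathcal T^\circ Q_k$ then gives $\overline X\le(1-\gamma)r_i+\gamma(1-\theta)\overline X+\gamma\theta w(i+1)$, which is equivalent to $\overline X\le w(i)$.

*Step 3: crossing becomes greedy and stays greedy.* Fix $t$ with $\overline S<t<\overline X\le w(i)$. For large $k$ we have $Q_k(i,-1)\le S_k<t$. At any such $k$ with $X_k\ge t$, the action $+1$ is uniquely greedy at $i$ and receives no penalty. Taking $b=+1$ in (6),

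$$X_{k+1}\ge w(i)+\gamma(1-\theta)\big(X_k-w(i)\big)+\gamma\theta\big(V_k(i+1)-w(i+1)\big).\tag{15}$$

The last term tends to zero, and $w(i)-\gamma(1-\theta)(w(i)-t)>t$. So for large $k$, $X_k\ge t$ implies $X_{k+1}\ge t$. As $t<\overline X$, the event $X_k\ge t$ occurs infinitely often, and hence for all large $k$. Now (15) gives $\underline X\ge w(i)$, and node $i$ is settled.

All nodes therefore strictly prefer $+1$ for large $k$, and so does every interpolated state. Lemma 3 completes the proof. ∎

**Proof of Corollary 2.** The function $r$ is a valley with $x_0=1/2$, and $e^{-\rho}r(1)-r(0)=e^{-0.005}-0.005\ge0.99$. The case $m=1$ is the tabular theorem of Bellemare et al. For $m=11$ we have $\kappa\le10/11$, and Theorem 3 applies. For $m=2$ we have $\kappa=5\gamma\ge2$ and $N=11n$ is odd, so Theorem 2 applies with $h=2\delta$. ∎

**Proof of Proposition 1.** The right side of (3) gives (4). By the left side and induction, $Q_k(\cdot,a)$ dominates the policy evaluation iterates of the constant policy $a$ in the node MDP, started from $Q_0(\cdot,a)$. Those iterates converge, so $(Q_k)$ is bounded.

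On a far-sighted valley chain, these two bounds and Lemma 3 give $Q_k(i,+1)\to w(i)$ and $\limsup_kQ_k(i,-1)\le Q^\circ(i,-1)<w(i)$ at every node. The greedy policy is thus eventually optimal. ∎
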